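\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\begin{center}
\textsf{\textbf{\Large Decorrelated Variable Importance Under Arbitrary Dependence}}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Decorrelated LOCO measures the importance of a group of covariates
as if it were independent of the others.
Verdinelli and Wasserman showed that this parameter can be estimated efficiently
when the regression function and the covariate density are both estimated
faster than $n^{-1/4}$.
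But the efficiency bound can be infinite for strongly dependent covariates,
which is the case the parameter was designed for.
We find the minimax rate, up to constants, for every covariate distribution.
The result covers H\"older classes, tree ensembles of bounded variation
and Barron's neural net class.
The rate is attained by a balancing estimator that estimates no density.
This estimator is efficient whenever a $\chi^2$ measure of dependence is finite,
and otherwise no estimator has worst case risk of order $n^{-1/2}$.
For Gaussian covariates the transition is at correlation $1/2$.}
\end{quote}

\section{Introduction}

A basic question about a regression is how much a given group of covariates matters.
Suppose we observe $n$ independent copies of $U=(X,Z,Y)$,
where $X$ is the group of interest, $V=(X,Z)\in\mathbb{R}^d$, and
$$
Y=\mu(V)+\epsilon,\qquad \E[\epsilon|V]=0.
$$
The LOCO parameter is the loss of predictive accuracy from leaving out $X$.
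It is small whenever $X$ can be predicted from $Z$,
however strongly $\mu$ depends on $x$.
\citet{vw} remove this effect by replacing the law $P$ of $V$
with the product of its marginals, $Q=P_X\times P_Z$.
Write $Qf=\int f\,dQ$ and $\|f\|_Q^2=Qf^2$, and likewise for other measures.
Their parameter is $\psi_0=\psi_0(\mu)$, where
\begin{equation}
\psi_0(f)=Q\delta_f^2,\qquad
\delta_f(x,z)=f(x,z)-\int f(x',z)\,dP_X(x').
\end{equation}
Their main theorem gives a von Mises expansion of $\psi_0$
with efficient influence function
\begin{equation}\label{eq::eif}
\phi(U)=\int\delta_\mu^2(x,Z)\,dP_X(x)+\int\delta_\mu^2(X,z)\,dP_Z(z)
+2w(V)\delta_\mu(V)\epsilon-2\psi_0,
\end{equation}
where $w=dQ/dP$.
They deduce that the one-step estimator is efficient if
$\mu$ and the density of $V$ are both estimated with error $o_P(n^{-1/4})$.

In this paper we remove the condition on the density,
and we determine what can be done when efficient estimation is impossible.
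We assume that $\mu$ lies in a function space that is closed under multiplication
and has a finite entropy integral.
The H\"older space of smoothness $s>d/2$,
which \citet{vw} use to justify their rate conditions, is one example.
Let $\cF$ be the unit ball of the space and define
\begin{equation}\label{eq::omega}
\chi^2(P)=\|w\|_P^2-1,\qquad
\omega_P(t)=\sup\bigl\{Qg:\ g\in\cF,\ \|g\|_P\le t\bigr\},
\end{equation}
with $\chi^2(P)=\infty$ if $w$ does not exist.
There are three main results.

\begin{enumerate}
\item If $\chi^2(P)<\infty$, a balancing estimator is asymptotically linear
with influence function (\ref{eq::eif}).
Nothing else is assumed about $P$, which need not have a density.
The condition is also necessary for a minimax rate of $n^{-1/2}$.
\item For every $P$ under which $X$ is not degenerate,
the minimax risk is of exact order $\omega_P(n^{-1/2})$.
The lower bound allows $P$ to be known.
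The balancing estimator attains it without knowing $P$.
\item For H\"older classes we reduce $\omega_P$ to a packing problem for cubes.
Under a moment condition on $w$, we also find the minimax exponent for all $s>0$.
It shows that the smoothness threshold $d/2$ cannot be lowered.
\end{enumerate}

\bigskip

{\bf Related Work.}
\citet{hooker} explain why importance measures based on the product of the marginals
require extrapolation.
\citet{wang} develop targeted estimators of related measures
and note the instability of the estimated density ratio.
Decorrelation by reweighting is outlined, without theory,
in Section 6 of \citet{vw}, and that outline is the starting point for our estimator.
See also \citet{huling} and \citet{frohlich}.
We know of no earlier minimax rates for $\psi_0$ when the efficiency bound is infinite.

The closest theory concerns {\em linear} functionals.
Moduli such as $\omega_P$, and their duality with linear estimators,
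are due to \citet{dl} and \citet{donoho}; \citet{ak} apply them to treatment effects.
\citet{kt} show that weak overlap can rule out root-$n$ rates.
Our weights are minimax linear weights in the sense of \citet{hmz} and \citet{hw},
and the convergence of such weights to the Riesz representer is an idea from those papers.
\citet{mou} give a modulus lower bound for linear functionals without overlap,
and attain it over balls of reproducing kernel Hilbert spaces under regularity conditions.
Our functional is quadratic and our classes need not be Hilbert balls.
The new point is that closure under multiplication makes the quadratic problem
exactly as hard as a single linear one, at every design.

\bigskip

{\bf Paper Outline.}
Section \ref{section::issues} describes two obstacles to one-step estimation.
Section \ref{section::inference} gives the estimator and the main theorems.
Section \ref{section::examples} computes the rate in examples,
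and Section \ref{section::low} treats rough regression functions.
We conclude in Section \ref{section::conclusion}.
All proofs are deferred to the appendix.

\section{Issues With the One-Step Estimator}
\label{section::issues}

\subsection{Issue 1: Density Estimation}

Suppose the marginals are known and let $\overline\mu,\overline w$
be fixed estimates of $\mu,w$.
Since $Q[\delta_f\delta_g]=Q[g\delta_f]$, the bias of the one-step estimator is
$$
\psi_0(\overline\mu)+2\E[\overline w\,\delta_{\overline\mu}(Y-\overline\mu)]-\psi_0(\mu)
=2P[(\overline w-w)\delta_{\overline\mu}(\mu-\overline\mu)]-\psi_0(\overline\mu-\mu).
$$
The usual bound on the first term needs a rate for $\overline w$,
and so needs smoothness of the joint distribution of $V$.
The second term measures the regression error under $Q$,
although the data come from $P$.

\subsection{Issue 2: Infinite Variance}

Let $V$ be Gaussian with nonsingular covariance $\Sigma$.
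Let $\Sigma_0$ be the covariance under $Q$ and
let $\rho$ be the largest canonical correlation between $X$ and $Z$.
The smallest eigenvalue of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ is $1-\rho$.
Hence, for $\gamma>1$,
\begin{equation}\label{eq::gauss}
Pw^\gamma<\infty
\iff \gamma\Sigma_0^{-1}-(\gamma-1)\Sigma^{-1}\mbox{ is positive definite}
\iff \gamma\rho<1.
\end{equation}
In particular, $\chi^2(P)=\infty$ when $\rho\ge1/2$.
Example 2 of \citet{vw} has $\rho=1/\sqrt{1.16}\approx0.93$,
$\delta_\mu=2x^3$ and standard Normal noise.
There $\E[\phi^2]\ge4P[w^2\delta_\mu^2]=\infty$,
so the root-$n$ central limit theorem fails even with the true nuisance functions.

\section{Inference}
\label{section::inference}

\subsection{The Model}

Let $V$ take values in ${\cal X}\times{\cal Z}$.
Let $\cB$ be a space of Borel functions on this set,
with norm $\|\cdot\|$ and unit ball $\cF$.
We assume the following, for some $K\ge1$.

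\bigskip

(B1) $1\in\cF$, $\|f\|_\infty\le\|f\|$ and $\|fg\|\le K\|f\|\,\|g\|$.
Also, $\cB$ generates the Borel $\sigma$-field.

(B2) If $f\in\cF$ and $\pi$ is a probability measure on ${\cal X}$,
then $(x,z)\mapsto\int f(x',z)\,d\pi(x')$ is in $\cF$.

(B3) $\int_0^1\sup_R\sqrt{\log N(t,\cF,L^2(R))}\,dt\le K$,
where $N$ is the covering number and $R$ ranges over probability measures.
For measurability, $\cF$ has a countable subset
of which every $f\in\cF$ is a pointwise sequential limit.

\bigskip

None of these conditions involves $P$. Here are three spaces that satisfy them.

{\em H\"older functions.}
On $[0,1]^d$, let $k=\lceil s\rceil-1$.
Let $\|f\|$ be the maximum of the sup norms of the derivatives of order at most $k$
and the $(s-k)$-H\"older seminorms of those of order $k$.
Conditions (B1) and (B2) hold for all $s>0$.
The sup norm entropy is $O(t^{-d/s})$ \citep[Theorem 2.7.1]{vdv},
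so (B3) holds for $s>d/2$.

{\em Bounded variation.}
On $\mathbb{R}^d$, let $f(v)=\int 1\{a\le v\}\,dm(a)$,
where $m$ is a signed measure on $[-\infty,\infty)^d$
and $\|f\|$ is the total variation of $m$.
This is the space behind the highly adaptive lasso \citep{hal}.
It contains every finite sum of regression trees with splits of the form $v_j\ge a_j$.

{\em Barron functions.}
On $[0,1]^d$, let $f(v)=\int\cos(\xi^Tv+b)\,dm(\xi,b)$ and
$\|f\|=\inf\int(1+|\xi|)\,d|m|$, the infimum being over such representations.
These are the functions that \citet{barron} approximates by two-layer neural nets.

In the last two cases $d$ is arbitrary.
Conditions (B1) and (B2) are checked on orthant indicators and on cosines.
The classes $\{1\{a\le \cdot\}\}$ and $\{\cos(\xi^T\cdot+b)/(1+|\xi|)\}$
have covering numbers $O(t^{-q})$ for some $q$, uniformly in $R$.
Their closed symmetric convex hulls therefore have entropy $O(t^{-2q/(q+2)})$
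\citep[Theorem 2.6.9]{vdv}, which gives (B3).

\subsection{Estimating $\psi_0$}

Let $P_n$ be the empirical law of $V$ and let
$Q_ng=n^{-2}\sum_{i,j}g(X_i,Z_j)$.
Define $\hat\delta_f(x,z)=f(x,z)-n^{-1}\sum_if(X_i,z)$.
For $W\in\mathbb{R}^n$ let $\|W\|_n^2=n^{-1}\sum_iW_i^2$, and define the imbalance
$$
I(W)=\sup_{g\in\cF}\Bigl|\frac1n\sum_iW_ig(V_i)-Q_ng\Bigr|.
$$
The estimator solves two convex problems.

\begin{enumerate}
\item Let $\hat W$ minimize $I^2(W)+\|W\|_n^2/n$ and call the minimum value $\hat\omega^2$.
\item For a radius $M$, let
\begin{equation}\label{eq::est}
\hat\psi(M)=\sup_{\|f\|\le M}
\Bigl\{\frac2n\sum_i\hat W_iY_i\hat\delta_f(V_i)-Q_n\hat\delta_f^{\,2}\Bigr\}.
\end{equation}
\end{enumerate}

The second step is the sample version of the identity
$\psi_0=\sup_f\{2Q[\mu\delta_f]-Q\delta_f^2\}$.
\citet{nwj} use a variational form in the same way to estimate divergences.
There is no sample splitting.
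If no bound on $\|\mu\|$ is available,
let $\hat M$ be the smallest positive integer $M$ such that
\begin{equation}\label{eq::radius}
\inf_{\|f\|\le M}\ \sup_{g\in\cF}\Bigl|\frac1n\sum_i(Y_i-f(V_i))g(V_i)\Bigr|\le n^{-1/4},
\end{equation}
and put $\hat M=1$ if there is none.

\begin{theorem}\label{theorem::eff}
Assume (B1)--(B3).
Suppose that $\mu\in\cB$, that $\E[\epsilon^2|V]$ is bounded and that $\chi^2(P)<\infty$.
Let $\hat\psi$ be $\hat\psi(\hat M)$, or $\hat\psi(M)$ for a fixed $M\ge\|\mu\|$. Then
$$
\hat\psi-\psi_0=\frac1n\sum_i\phi(U_i)+o_P(n^{-1/2}).
$$
Hence $\sqrt n(\hat\psi-\psi_0)\rightsquigarrow N(0,\E[\phi^2])$.
\end{theorem}

The ratio $w$ may be unbounded and nowhere continuous,
and no rate is required for estimating it.

\subsection{The Minimax Rate}

Now let $P$ be arbitrary.
Let $\cM_P$ be the model in which $V\sim P$, $\mu\in\cF$ and $\E[\epsilon^2|V]\le1$.
We regard the function $\mu$ itself as the parameter,
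so $\psi_0$ is defined even if it is not identified.
Let
$$
R_n(P)=\inf_{\tilde\psi}\sup_{\cM_P}\E|\tilde\psi-\psi_0|,
$$
where $\tilde\psi$ may depend on $P$.
If $X$ is constant then $\psi_0=0$, so a lower bound must involve the spread of $X$.
We measure it by
$$
\tau(P_X)=\sup\{{\rm Var}[u(X)]:\ u\in\cF,\ u\mbox{ depends only on }x\}.
$$
In all three spaces above, $\tau(P_X)>0$ unless $X$ is constant.

\begin{theorem}\label{theorem::minimax}
Assume (B1)--(B3).
There are $c,C>0$, depending only on $K$, such that for every $P$ and every $n\ge2$,
$$
c\,\tau(P_X)\,\omega_P(n^{-1/2})\ \le\ R_n(P)\ \le\
\sup_{\cM_P}\E|\hat\psi(1)-\psi_0|\ \le\ C\,\omega_P(n^{-1/2}).
$$
The lower bound does not require (B3).
\end{theorem}

The ratio of the two bounds is unaffected by the dependence between $X$ and $Z$.
The theorem therefore also applies when the dependence grows with $n$.

\begin{corollary}\label{cor::iff}
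Assume (B1)--(B3). Then $\sqrt n\,\omega_P(n^{-1/2})$ increases to $\sqrt{1+\chi^2(P)}$.
Suppose that $\tau(P_X)>0$.
If $\chi^2(P)<\infty$ then $R_n(P)\asymp n^{-1/2}$.
If $\chi^2(P)=\infty$ then $\sqrt nR_n(P)\to\infty$.
\end{corollary}

{\bf Remark:}
{\em The function $\omega_P$ is the modulus of the linear functional $Q\mu$.
Multiplication is what ties it to $\psi_0$.
In the upper bound, weights that balance $\cF$ also balance every product $\mu\hat\delta_f$.
In the lower bound, the constant function is a combination of two products
of the form $g\delta_f$.
So a direction that is hard for $Q\mu$ yields one that is hard for $\psi_0$.}

\subsection{Confidence Intervals}

Under the conditions of Theorem \ref{theorem::eff}, and if $\E[\phi^2]>0$,
estimates computed on a fixed number of disjoint groups of equal size
are independent and asymptotically Normal.
The $t$-interval of \citet{im}, which \citet{vw} also use, is then asymptotically exact.
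The next result needs no condition on $P$, and it holds at $\psi_0=0$.

\begin{corollary}\label{cor::ci}
Assume (B1)--(B3) and let $0<\alpha\le1/4$.
There are $C_0,C,c>0$, depending only on $K$,
such that the following holds for every $P$ and $n\ge2$.
The interval $\hat\psi(1)\pm C_0\hat\omega/\alpha$
has coverage at least $1-\alpha$ over $\cM_P$,
and expected length at most $C\omega_P(n^{-1/2})/\alpha$.
Any interval with this coverage has expected length at least
$c\,\tau(P_X)\,\omega_P(n^{-1/2})$ somewhere in $\cM_P$.
\end{corollary}

Note that $\hat\omega$ is a function of the covariates alone.
It can be computed before any outcome is measured.

\section{Examples}
\label{section::examples}

For $1<\gamma\le2$ we write
$$
\gamma'=\frac{\gamma}{\gamma-1},\qquad \beta=\frac{s+d}{2s+d\gamma'}\le\frac12 .
$$

{\bf Example 1.}
We start with H\"older functions and regular marginals,
leaving the joint law arbitrary.
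Let $r_D$ be the side length of a dyadic cube $D\subset[0,1]^d$.
Dyadic cubes are half-open, except on the upper faces of $[0,1]^d$,
so that each generation is a partition.

\begin{theorem}\label{theorem::packing}
Let $\cB$ be the H\"older space with any $s>0$.
Suppose that $P_X$ and $P_Z$ have densities between $1/b$ and $b$.
Then, with constants depending only on $(s,d,b)$,
\begin{equation}\label{eq::packing}
\omega_P(t)\asymp\sup\Bigl\{\sum_{D\in{\cal D}}r_D^{s+d}:\
\sum_{D\in{\cal D}}r_D^{2s}P(D)\le t^2\Bigr\},
\end{equation}
where ${\cal D}$ ranges over families of disjoint dyadic cubes.
If also $w$ exists and $Pw^\gamma<\infty$, then $\omega_P(n^{-1/2})=O(n^{-\beta})$.
\end{theorem}

For $s>d/2$, formula (\ref{eq::packing}) at $t=n^{-1/2}$ is thus the minimax rate
for every joint law with such marginals, including singular ones.

\bigskip

{\bf Example 2.}
Now we return to the Gaussian case.

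\begin{corollary}\label{cor::gauss}
(a) Let $V$ be nonsingular Gaussian with largest canonical correlation $\rho$,
and let $\cB$ be the bounded variation space. Then
$$
R_n(P)=n^{-\min\{1/2,\ 1-\rho\}+o(1)}.
$$
(b) Let $P$ be the Gaussian copula on $[0,1]^2$ with correlation $\rho\in[0,1)$,
and let $\cB$ be the H\"older space with $s>1$. Then
$$
R_n(P)=n^{-\min\left\{\frac12,\ \frac{(s+2)(1-\rho)}{2+2s(1-\rho)}\right\}+o(1)}.
$$
In both cases $\hat\psi$ is efficient if $\rho<1/2$,
and $\sqrt nR_n(P)\to\infty$ if $\rho\ge1/2$.
\end{corollary}

At $\rho\approx0.93$, the rate in (a) is about $n^{-0.07}$.
\citet{vw} report poor nonparametric performance at this design.
The corollary shows that, in the worst case over the bounded variation class,
no other method can do well there either.

\section{Low Smoothness}
\label{section::low}

For H\"older classes, (B3) requires $s>d/2$.
Quadratic functionals can often be estimated at rate $n^{-1/2}$ down to $s=d/4$,
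when the design density is known or smooth enough \citep{robins}.
This is not possible for $\psi_0$ when the design is unrestricted.
Let ${\cal P}_\gamma$ be the set of laws on $[0,1]^d$ with marginal densities in $[1/2,2]$
for which $w$ exists and $Pw^\gamma\le2$.

\begin{theorem}\label{theorem::low}
Let $\cB$ be the H\"older space with any $s>0$. Let $1<\gamma\le2$ and $\eta>0$.
There are $c,C>0$ such that, for all large $n$,
$$
c\,(n^{-\beta}+n^{-s/d-\eta})\ \le\
\inf_{\tilde\psi}\sup_{P\in{\cal P}_\gamma}\sup_{\cM_P}\E|\tilde\psi-\psi_0|
\ \le\ C\,(n^{-\beta}+n^{-s/d}).
$$
\end{theorem}

So the minimax exponent is $\min\{\beta,s/d\}$,
and the rate is $n^{-1/2}$ if and only if $\gamma=2$ and $s\ge d/2$.

The upper bound uses a different estimator.
It multiplies two undersmoothed fits from separate samples, as in \citet{nr}.
Each fit adapts to the holes in the design,
as in the noiseless recovery method of \citet{ks}.
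The lower bound uses moment matching \citep{lns}.
See \citet{al} for the effect of a rough design on variance estimation.

\section{Conclusion}
\label{section::conclusion}

The statistical cost of decorrelation is $\omega_P(n^{-1/2})$,
and balancing attains this rate without density estimation.
When $\chi^2(P)$ is finite, dependence only inflates the asymptotic variance.
When it is infinite, dependence slows the rate.
This supports the advice of \citet{vw}
to use semiparametric models for strongly correlated covariates.

Our results require the choice of a space $\cB$,
so they do not cover an arbitrary black box regression estimator.
Theorem \ref{theorem::minimax} and Corollary \ref{cor::ci} also use a known bound on $\|\mu\|$,
and we have not tried to make the constants small.
The factor $n^{\eta}$ between the bounds in Theorem \ref{theorem::low},
which matters only when $s/d<\beta$, remains open.

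\section{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Two Lemmas}

\begin{lemma}\label{lemma::ep}
Assume (B1)--(B3).

(a) If the pairs $(V_i,A_i)$ are independent, with $A_i$ real, then
$$
\E\sup_{g\in\cF}\Bigl|\sum_i\bigl\{A_ig(V_i)-\E[A_ig(V_i)]\bigr\}\Bigr|
\le C\Bigl(\sum_i\E A_i^2\Bigr)^{1/2}.
$$

(b) $\E\sup_{g\in\cF}|(Q_n-Q)g|\le C/\sqrt n$.

(c) Suppose that $\chi^2(P)<\infty$, that $\E[\epsilon^2|V]$ is bounded
and that $\eta_n=o_P(1)$.
Let $e^*(g)=n^{-1}\sum_iw(V_i)\epsilon_ig(V_i)$.
Then $(P_n-P)(wg)$, $e^*(g)$ and $(Q_n-Q)g$ are $o_P(n^{-1/2})$,
uniformly over $g\in\cF$ with $\|g\|_Q\le\eta_n$.
\end{lemma}

\begin{proof}
(a) Symmetrize with random signs and condition on the data.
The resulting process is sub-Gaussian for the metric $(\sum_iA_i^2)^{1/2}\|g-g'\|_R$,
where $R$ puts mass proportional to $A_i^2$ at $V_i$.
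Now apply Dudley's entropy bound, (B3) and Jensen's inequality.

(b) We have $Q_n=n^{-1}P_n+(1-n^{-1})Q_n'$.
Here $Q_n'$ is the average, over permutations $\sigma$, of the empirical law of
$(X_{\sigma(2i-1)},Z_{\sigma(2i)})$, $i\le\lfloor n/2\rfloor$.
For each $\sigma$ these points are an i.i.d.\ sample from $Q$.
Use (a) and the triangle inequality.

(c) A pointwise measurable class with a square integrable envelope
and a finite uniform entropy integral is Donsker.
The empirical process of a Donsker class is asymptotically equicontinuous in mean
\citep[Theorem 2.5.2 and Corollary 2.3.12]{vdv}.
By the change of measure in (a), this applies to $w\cF$ and $w\epsilon\cF$ under the law of $U$.
It also applies to $\cF$ under $Q$.
For $g\in\cF$ and any $t>0$,
$$
P[w^2g^2]\le t\|g\|_Q^2+P[w^21\{w>t\}].
$$
So the relevant variances tend to $0$ uniformly as $\|g\|_Q\to0$.
This proves the first two claims.
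The third follows from equicontinuity in mean and the representation in (b).
\end{proof}

Since $g^2/K\in\cF$ when $g\in\cF$, parts (a) and (b) give
\begin{equation}\label{eq::gc}
\sup_{g\in\cF}\bigl\{|(P_n-P)g^2|+|(Q_n-Q)g^2|\bigr\}=O_P(n^{-1/2}).
\end{equation}
The next lemma is the standard duality of optimal recovery.

\begin{lemma}\label{lemma::dual}
Let $\Lambda$ be a bounded linear functional on $\cB$,
let $R$ be a probability measure and let $t>0$.
There is $a\in L^2(R)$ such that
$$
\sup_{g\in\cF}|\Lambda g-R(ag)|+t\|a\|_R=\sup\{\Lambda g:\ g\in\cF,\ \|g\|_R\le t\}.
$$
\end{lemma}

\begin{proof}
Give $\cB\times L^2(R)$ the norm $\max\{\|g\|,\|h\|_R/t\}$.
The right side is the norm of the functional $(g,g)\mapsto\Lambda g$ on the diagonal.
By the Hahn--Banach theorem, this functional has an extension
$(g,h)\mapsto\Lambda_1g+R(ah)$ with the same norm.
That norm is $\|\Lambda_1\|+t\|a\|_R$, and $\Lambda_1g=\Lambda g-R(ag)$.
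\end{proof}

\subsection{Proofs for Section \ref{section::inference}}

Define
$$
b(g)=\frac1n\sum_i\hat W_ig(V_i)-Q_ng,\qquad
e(g)=\frac1n\sum_i\hat W_i\epsilon_ig(V_i),\qquad
\psi_n=Q_n\hat\delta_\mu^{\,2}.
$$
Since $Q_n[\mu\hat\delta_f]=Q_n[\hat\delta_\mu\hat\delta_f]$, we have the exact identity
\begin{equation}\label{eq::basic}
\hat\psi(M)=\psi_n+\sup_{\|f\|\le M}
\bigl\{2b(\mu\hat\delta_f)+2e(\hat\delta_f)-Q_n\hat\delta_{f-\mu}^{\,2}\bigr\}.
\end{equation}
By (B1) and (B2), $\|\hat\delta_f\|\le2\|f\|$ and
$|b(\mu\hat\delta_f)|\le2K\|\mu\|\,\|f\|\,I(\hat W)$.

Next,
$\psi_n=n^{-3}\sum_{i,j,l}\frac12\{\mu(X_i,Z_l)-\mu(X_j,Z_l)\}^2$
is a V-statistic with a bounded kernel of mean $\psi_0$.
The conditional mean of the kernel given its first or second argument is
$\frac12\int\delta_\mu^2(X,z)\,dP_Z(z)+\frac12\psi_0$.
Given its third argument it is $\int\delta_\mu^2(x,Z)\,dP_X(x)$.
By the Hoeffding decomposition, $\E|\psi_n-\psi_0|\le C\|\mu\|^2/\sqrt n$ and
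\begin{equation}\label{eq::vstat}
\psi_n-\psi_0=\frac1n\sum_i\Bigl\{\int\delta_\mu^2(x,Z_i)\,dP_X(x)
+\int\delta_\mu^2(X_i,z)\,dP_Z(z)-2\psi_0\Bigr\}+O_P(n^{-1}).
\end{equation}
Finally, (B1) and the functional monotone class theorem show that
$\cB$ is dense in $L^2(R)$ for every finite measure $R$.

\bigskip

{\bf Theorem \ref{theorem::eff}.}
{\em If $\chi^2(P)<\infty$ then
$\hat\psi-\psi_0=n^{-1}\sum_i\phi(U_i)+o_P(n^{-1/2})$.}

\medskip

\begin{proof}
{\em Step 1: The weights.}
We identify a function with its vector of values at $V_1,\ldots,V_n$. We claim that
\begin{equation}\label{eq::weights}
nI^2(\hat W)+\|\hat W-w\|_n^2=o_P(1).
\end{equation}
Apply Lemma \ref{lemma::dual} with $R=P_n$, $t=n^{-1/4}$ and
$$
\Lambda g=Q_ng-P_n(wg)=(Q_n-Q)g-(P_n-P)(wg).
$$
Uniformly over $g\in\cF$ with $\|g\|_n\le t$, (\ref{eq::gc}) gives $\|g\|_P=o_P(1)$,
and hence $\|g\|_Q^2\le\|w\|_P\|g\|_P=o_P(1)$.
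By Lemma \ref{lemma::ep}(c), we obtain a vector $a$ with
$I(w+a)+t\|a\|_n=o_P(n^{-1/2})$.
Comparing $\hat W$ with $w+a$,
\begin{equation}\label{eq::compare}
nI^2(\hat W)+\|\hat W\|_n^2\le\|w\|_P^2+o_P(1).
\end{equation}
In particular $I(\hat W)=o_P(1)$.
So $n^{-1}\sum_i\hat W_ig(V_i)\to P(wg)$ in probability for each $g\in\cB$.
Replacing $g$ by $w$ changes each side by at most $\|w\|_P\|w-g\|_P+o_P(1)$.
Since $\cB$ is dense in $L^2(P)$,
we get $n^{-1}\sum_i\hat W_iw(V_i)\to\|w\|_P^2$.
Expanding $\|\hat W-w\|_n^2$ and using (\ref{eq::compare}) proves (\ref{eq::weights}).

{\em Step 2: A fixed radius.}
Let $M$ be any number such that $\mu$ is in the $L^2(P)$ closure of $M\cF$.
This includes every $M\ge\|\mu\|$.
The weights depend only on the covariates.
Thus (\ref{eq::weights}) and Lemma \ref{lemma::ep}(a),
applied conditionally on the covariates, give
$\sup_{\cF}|e-e^*|=o_P(n^{-1/2})$.
By (\ref{eq::basic}) and (\ref{eq::weights}),
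$$
\hat\psi(M)=\psi_n+2e^*(\hat\delta_\mu)+S+o_P(n^{-1/2}),\qquad
S=\sup_{\|f\|\le M}\bigl\{2e^*(\hat\delta_{f-\mu})-Q_n\hat\delta_{f-\mu}^{\,2}\bigr\}.
$$
Choose $f_k\in M\cF$ converging to $\mu$ $P$-almost everywhere,
and hence $Q$-almost everywhere.
With probability one, the convergence holds at all the points $(X_i,Z_j)$.
Therefore $S\ge0$.

The functions $g=\hat\delta_{f-\mu}$ lie in the fixed ball of radius $2(M+\|\mu\|)$.
Those with $2e^*(g)\ge Q_ng^2$ satisfy $Qg^2=O_P(n^{-1/2})$ uniformly,
by Lemma \ref{lemma::ep}(a) and (\ref{eq::gc}).
Lemma \ref{lemma::ep}(c) now gives $S=o_P(n^{-1/2})$.
Similarly, $\|\hat\delta_\mu-\delta_\mu\|\le2\|\mu\|$ and
$\E\|\hat\delta_\mu-\delta_\mu\|_Q^2\le\|\mu\|^2/n$,
so $e^*(\hat\delta_\mu)=e^*(\delta_\mu)+o_P(n^{-1/2})$.
Together with (\ref{eq::vstat}), this is the claimed expansion.

{\em Step 3: The estimated radius.}
For fixed $M$, Lemma \ref{lemma::ep}(a) and (B1) show that
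the left side of (\ref{eq::radius}) is $\Delta(M)+O_P(n^{-1/2})$, where
$\Delta(M)=\inf_{\|f\|\le M}\sup_{g\in\cF}|P[(\mu-f)g]|$.
For $\|f\|\le M$,
$$
\frac{\|\mu-f\|_P^2}{M+\|\mu\|}\le\sup_{g\in\cF}|P[(\mu-f)g]|\le\|\mu-f\|_P.
$$
So $\Delta(M)=0$ exactly when $\mu$ is in the closure of $M\cF$.
With probability tending to one, $\hat M$ equals the smallest positive integer
with this property, and Step 2 applies to that integer.
\end{proof}

{\bf Theorem \ref{theorem::minimax} and Corollary \ref{cor::ci}.}
{\em The minimax risk and the minimax interval length
lie between multiples of $\tau(P_X)\omega$ and of $\omega$,
where $\omega=\omega_P(n^{-1/2})$.}

\medskip

\begin{proof}
{\em Upper bounds.}
Constant functions show that $\omega\ge n^{-1/2}$.
Lemma \ref{lemma::dual} with $\Lambda=Q$ and $R=P$ gives a nonrandom $a\in L^2(P)$ with
$$
\sup_{g\in\cF}|Qg-P(ag)|+\|a\|_P/\sqrt n=\omega.
$$
Use the values $a(V_i)$ as candidate weights. Then
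$$
\hat\omega\le\sup_{\cF}|(P_n-P)(ag)|+\sup_{\cF}|P(ag)-Qg|
+\sup_{\cF}|(Q_n-Q)g|+\|a\|_n/\sqrt n,
$$
and Lemma \ref{lemma::ep} gives $\E\hat\omega\le C\omega$.

In (\ref{eq::basic}) with $M=1$, the last term is nonpositive and vanishes at $f=\mu$. Hence
$$
|\hat\psi(1)-\psi_n|\le4KI(\hat W)+4\sup_{\cF}|e(g)|.
$$
By Lemma \ref{lemma::ep}(a), the conditional mean of the right side given the covariates
is at most $C\hat\omega$.
Since $\E|\psi_n-\psi_0|\le C/\sqrt n$, the risk bound follows.

Let $\overline W$ be the average weight. Because $1\in\cF$,
$$
\hat\omega^2\ge(\overline W-1)^2+\overline W^2/n\ge1/(n+1).
$$
It follows that $\E[|\hat\psi(1)-\psi_0|/\hat\omega]\le C_0$.
Markov's inequality gives the coverage, and the bound on $\E\hat\omega$ gives the length.

{\em Lower bounds.}
Let $\ell=\sup\{Q[g\delta_f]:\ f,g\in\cF,\ \|g\|_P\le n^{-1/2}\}$.
Let $u\in\cF$ depend only on $x$ and put $\overline u=u-Pu$, so that $\|\overline u\|\le2$.
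Then $\delta_u=\overline u$ and $\delta_{\overline u^2}=\overline u^2-{\rm Var}[u(X)]$.
For $g\in\cF$ with $\|g\|_P\le n^{-1/2}$, this gives
$$
{\rm Var}[u(X)]\ Qg=Q[(g\overline u)\delta_u]-Q[g\delta_{\overline u^2}]\le2K\ell+4K\ell.
$$
Here we used that $g\overline u/(2K)$ satisfies the same constraints as $g$,
and that $-\overline u^2/(4K)\in\cF$.
Thus $\ell\ge\tau(P_X)\omega/(6K)$.

Choose admissible $f,g$ with $Q[g\delta_f]\ge\ell/2$.
Let $\mu_\pm=f/2\pm g/4\in\cF$ and let the noise be $N(0,1)$. Then
$$
\psi_0(\mu_+)-\psi_0(\mu_-)=Q[g\delta_f]/2\ge\ell/4.
$$
The Kullback--Leibler divergence between the two laws of the sample is $n\|g\|_P^2/8\le1/8$.
By Pinsker's inequality their total variation distance is at most $1/4$.
So, under one of them, any estimator errs by at least $\ell/8$ with probability at least $3/8$.
Also, under $\mu_+$, an interval with coverage $1-\alpha$ contains both parameter values
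with probability at least $1-2\alpha-1/4\ge1/4$.
\end{proof}

{\bf Corollary \ref{cor::iff}.}
{\em $\omega_P(t)/t$ increases to $\sqrt{1+\chi^2(P)}$ as $t\downarrow0$.}

\medskip

\begin{proof}
We have $\omega_P(t)/t=\sup\{Qg:\|g\|\le1/t,\ \|g\|_P\le1\}$.
This increases to $S=\sup\{Qg:g\in\cB,\ \|g\|_P\le1\}$.
By Cauchy--Schwarz, $S\le\sqrt{1+\chi^2(P)}$.
If $S<\infty$, then $|Qg|\le S\|g\|_P$ on $\cB$, and by density on all of $L^2(P+Q)$.
Hence $Q\ll P$ and $\|w\|_P\le S$.
The statements about $R_n(P)$ follow from Theorem \ref{theorem::minimax}.
\end{proof}

\subsection{Proofs for Section \ref{section::examples}}

We use three facts about dyadic cubes. All polynomials have degree at most $\lceil s\rceil-1$.

First, by Taylor's theorem there is $C_1\ge1$ such that each $g$ in the H\"older ball
is within $C_1r_D^s$ of a polynomial on $D$.

Second, equivalence of norms and scaling give
$\sup_D|\nabla\pi|\le Cr_D^{-1}\sup_D|\pi|$ for polynomials $\pi$.
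Split $D$ into $m^d$ equal subcubes, which we call its {\em cells}.
If $m=m(s,d)$ is a large enough power of two, then for every polynomial $\pi$,
\begin{equation}\label{eq::cell}
|\pi|\ge\tfrac23\sup_D|\pi|\quad\mbox{throughout some cell of }D.
\end{equation}

Third, if $w$ exists then Jensen's inequality gives
$Q(D)^\gamma\le P(D)^{\gamma-1}\int_Dw^\gamma dP$.
When the marginal densities are bounded below, any family of disjoint cubes therefore satisfies
\begin{equation}\label{eq::jensen}
\sum_Dr_D^{d\gamma}P(D)^{1-\gamma}\le C\,Pw^\gamma.
\end{equation}

{\bf Theorem \ref{theorem::packing}.}
{\em The modulus satisfies (\ref{eq::packing}),
and $\omega_P(n^{-1/2})=O(n^{-\beta})$ if $Pw^\gamma<\infty$.}

\medskip

\begin{proof}
Let $0\le\varphi\le1$ be smooth, nonzero and compactly supported in $(0,1)^d$.
Let $\varphi_D$ be $\varphi$ rescaled to $D$.
For a finite family satisfying the constraint in (\ref{eq::packing}),
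put $g=c\sum_Dr_D^s\varphi_D$.
If $c=c(s,d)\le 1$ is small enough, then $g\in\cF$ and $\|g\|_P\le t$.
Also $Qg\ge c'\sum_Dr_D^{s+d}$. This proves the lower bound.

For the upper bound we use a stopping time decomposition, of the kind in \citet{fp}.
Let $g\in\cF$ with $\|g\|_P\le t$.
Consider the maximal dyadic cubes $D$ with $\sup_D|g|\ge4C_1r_D^s$.
They are disjoint and they cover $\{g\ne0\}$.
None of them is the unit cube, so maximality gives $\sup_D|g|\le4C_1(2r_D)^s$.
Hence $Qg\le C\sum_Dr_D^{s+d}$.

On each such $D$, the approximating polynomial has sup norm at least $3C_1r_D^s$.
By (\ref{eq::cell}), there is a cell $D'$ on which
$|g|\ge2C_1r_D^s-C_1r_D^s\ge r_{D'}^s$.
These cells are disjoint and $\sum r_{D'}^{2s}P(D')\le Pg^2\le t^2$.
Since $r_D=mr_{D'}$, this proves (\ref{eq::packing}).

Finally, for any admissible family, H\"older's inequality and (\ref{eq::jensen}) give
$$
\sum_Dr_D^{d+2s/\gamma'}
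=\sum_D\bigl(r_D^{d\gamma}P(D)^{1-\gamma}\bigr)^{1/\gamma}\bigl(r_D^{2s}P(D)\bigr)^{1/\gamma'}
\le Ct^{2/\gamma'}.
$$
As $d+2s/\gamma'\le d+s$, monotonicity of $\ell^p$ norms gives
$\sum_Dr_D^{s+d}\le Ct^{2\beta}$.
\end{proof}

{\bf Corollary \ref{cor::gauss}.}
{\em The stated exponents hold, with a transition at $\rho=1/2$.}

\medskip

\begin{proof}
The transition follows from (\ref{eq::gauss}), Theorem \ref{theorem::eff}
and Corollary \ref{cor::iff}.
Note that $Pw^\gamma$ is unchanged by increasing transformations of the coordinates.
It remains to compute $\omega_P(n^{-1/2})$ for $\rho\ge1/2$.
By (\ref{eq::gauss}), $Pw^\gamma<\infty$ whenever $\gamma'>1/(1-\rho)$.

(a) For $g\in\cF$ we have $|g|^{\gamma'}\le g^2$, so
$Qg\le(Pw^\gamma)^{1/\gamma}\|g\|_P^{2/\gamma'}$.
Letting $\gamma'\downarrow1/(1-\rho)$ gives the upper bound.
Choose $u$ with $u^T\Sigma^{-1}u=1$ and $u^T\Sigma_0^{-1}u=1-\rho$.
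For $\eta>0$, let $D$ be the half-open unit cube centered at
$\E[V]+\sqrt{2(1+\eta)\log n}\,u$. Then
$$
P(D)=n^{-(1+\eta)+o(1)},\qquad Q(D)=n^{-(1+\eta)(1-\rho)+o(1)}.
$$
Since $2^{-d}1_D\in\cF$ and $\eta$ is arbitrary, the lower bound follows.

(b) The upper bound is Theorem \ref{theorem::packing} with $d=2$ and
$\gamma'\downarrow1/(1-\rho)$.
Write $V=(\Phi(N_1),\Phi(N_2))$, where $N_1,N_2$ are standard Normals with correlation $\rho$.
Let $D=[0,r)\times[1-r,1]$ and $a=\Phi^{-1}(1-r)$. As $r\to0$,
$$
P(D)\le\Pr(N_2-N_1\ge2a)\le e^{-a^2/(1-\rho)}=r^{2/(1-\rho)+o(1)}.
$$
So $\{D\}$ is admissible in (\ref{eq::packing}) for some dyadic
$r=n^{-1/(2s+2/(1-\rho))+o(1)}$, and $\omega_P(n^{-1/2})\ge cr^{s+2}$.
\end{proof}

\subsection{Proof for Section \ref{section::low}}

{\bf Theorem \ref{theorem::low}, upper bound.}
{\em Some estimator has risk $O(t)$ over ${\cal P}_\gamma$, where $t=n^{-\beta}+n^{-s/d}$.}

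\medskip

\begin{proof}
We may assume that we have three independent samples of size $n$,
since this affects only constants.

{\em Step 1: The regression fits.}
Using the first sample, call a dyadic cube $D$ {\em rich} if $r_D\ge n^{-1/d}$
and each of its cells contains at least $r_D^{d-s}/t$ observations.
In particular, no cell of a rich cube is empty.
For rich $D$, let $\hat\pi_D$ be the polynomial whose vector of sample averages over the cells
is closest, in Euclidean distance, to the vector of cell averages of $Y$.
By (\ref{eq::cell}), $\sup_D|\pi|$ is at most $3/2$ times the largest absolute cell average of $\pi$.
So $\hat\pi_D$ is unique, is linear in the $Y_i$ and reproduces polynomials.
For $V_i\in D$, the coefficient of $Y_i$ is bounded on $D$ by $3/(2N_i)$,
where $N_i$ is the count of the cell containing $V_i$.

The maximal cubes that are not rich form a finite partition ${\cal D}$ of $[0,1]^d$.
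On $D\in{\cal D}$ put $\hat\mu_1=\hat\pi_{D^+}$, where the parent $D^+$ of $D$ is rich.
If $D$ is the unit cube, put $\hat\mu_1=0$.
Thus $\hat\mu_1(v)=\sum_i\lambda_i(v)Y_i$ where, for $v\in D$,
\begin{equation}\label{eq::fit}
\sum_i|\lambda_i(v)|\le C,\qquad
|\lambda_i(v)|\le Ctr_D^{s-d}1\{V_i\in D^+\},\qquad
\Bigl|\sum_i\lambda_i(v)\mu(V_i)-\mu(v)\Bigr|\le Cr_D^s.
\end{equation}
Let $B=\sum_{D\in{\cal D}}r_D^{s+d}$.
Given the covariates, the integrated absolute bias of $\hat\mu_1$ is at most $CB$.
Its covariance function is bounded in absolute value by
$\Gamma(v,v')=\sum_i|\lambda_i(v)\lambda_i(v')|$.
Suppose that $v\in D$ and that $v'$ lies in a cube of ${\cal D}$ no larger than $D$.
Then $\Gamma(v,v')\le Ctr_D^{s-d}1\{v'\in D^+\}$,
because dyadic cubes are nested or disjoint.
By symmetry, $\int\!\!\int\Gamma\le CtB$.

{\em Step 2: The estimator.}
Build $\hat\mu_2$ in the same way from the second sample.
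Let $\tilde\psi=Q_n[\hat\delta_{\hat\mu_1}\hat\delta_{\hat\mu_2}]$,
where $Q_n$ and $\hat\delta$ use the third sample.
This is a V-statistic with kernel
$\frac12\prod_{j=1}^2\{\hat\mu_j(x,z)-\hat\mu_j(x',z)\}$.
By (\ref{eq::fit}), $\sup_v\E\hat\mu_j^2(v)\le C$.
The two fits are independent, so the second moment of the kernel
is bounded uniformly in its arguments.
Hence $\E|\tilde\psi-Q[\hat\mu_1\delta_{\hat\mu_2}]|\le C/\sqrt n\le Ct$. Next,
$$
Q[\hat\mu_1\delta_{\hat\mu_2}]-\psi_0
=Q[(\hat\mu_1-\mu)\delta_{\hat\mu_2}]+Q[(\hat\mu_2-\mu)\delta_\mu].
$$
Each term has the form $Q[(\hat\mu_j-\mu)H]$,
where $H$ is independent of sample $j$ and $\sup_v\E H^2(v)\le C$.
Since $Q$ has a bounded density, splitting into bias and noise and using Step 1 gives
$$
\E|Q[(\hat\mu_j-\mu)H]|\le C\,\E B+C\sqrt{t\,\E B}.
$$

{\em Step 3: $\E B\le Ct$.}
Cubes with $r_D<n^{-1/d}$ contribute at most $n^{-s/d}$ to $B$.
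Every other $D\in{\cal D}$ has a cell $D'$ with fewer than $r_D^{d-s}/t$ observations.

Consider first the cubes for which $nP(D')\le2r_D^{d-s}/t$.
Applying (\ref{eq::jensen}) to their cells gives
$\sum r_D^{d+s(\gamma-1)}\le C(nt)^{1-\gamma}$.
Since $\gamma\le2$, these cubes contribute at most $C(nt)^{-\kappa}$, where
$$
\kappa=\frac{(\gamma-1)(s+d)}{d+s(\gamma-1)}=\frac{\beta}{1-\beta}.
$$
This is at most $Cn^{-\beta}$, because $t\ge n^{-\beta}$.

For the remaining cubes, the count in $D'$ is below half its mean.
For a fixed cell, Chernoff's inequality bounds the probability of this event by
$$
e^{-nP(D')/8}\le C(nP(D'))^{1-\gamma}e^{-nP(D')/16}.
$$
Applied to a single cell, (\ref{eq::jensen}) gives $P(D')\ge cr_D^{d\gamma'}$.
Applying it also to each generation of cells, we find that the expected contribution is at most
$$
Cn^{1-\gamma}\sum_rr^{s+d-d\gamma}\exp(-cnr^{d\gamma'}),
$$
where the sum is over dyadic $r\in[n^{-1/d},1]$.
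If $s+d<d\gamma$, a geometric series bounds this by $Cn^{-s/d}$.
Otherwise, maximizing each of the $O(\log n)$ terms bounds it by
$Cn^{-(s+d)/(d\gamma')}\log n\le Cn^{-\beta}$.
\end{proof}

{\bf Theorem \ref{theorem::low}, lower bound.}
{\em The minimax risk is at least $cn^{-\beta}$ and at least $cn^{-s/d-\eta}$.}

\medskip

\begin{proof}
{\em The first bound.}
Let $D=[0,r)^d$.
Let $P$ have density proportional to $(2r^d)^{1/(\gamma-1)}$ on $D$ and to $1$ elsewhere.
As $r\to0$, the marginal densities tend to $1$ uniformly,
$Pw^\gamma\to3/2$ and $P(D)\asymp r^{d\gamma'}$.
So, for small $r$, $P\in{\cal P}_\gamma$ and $\tau(P_X)\ge c$.
The family $\{D\}$ is admissible in (\ref{eq::packing}) at $t=n^{-1/2}$
for some dyadic $r\asymp n^{-1/(2s+d\gamma')}$.
Theorem \ref{theorem::packing} and the lower bound in Theorem \ref{theorem::minimax}
give risk at least $cr^{s+d}\asymp n^{-\beta}$.

{\em The second bound.}
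Let $\eta'=\eta d/s$ and fix an integer $N>1/\eta'$.
Choose a smooth $\varphi\ne0$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and
$\int\varphi(x,z)\,dx\equiv\int\varphi(x,z)\,dz\equiv0$.
For $|\theta|\le1/2$ let
$$
H(\theta)=\int\frac{\varphi}{1+\theta\varphi}=\sum_{l\ge0}(-\theta)^l\int\varphi^{l+1}.
$$
All the odd coefficients are nonzero, so $H$ is not a polynomial.
By the Hahn--Banach and Riesz theorems,
there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation one, such that
$\int\theta^l\,d\nu=0$ for $0\le l\le N$ and $h=\int H\,d\nu>0$.

Split $[0,1]^d$ into $J=r^{-d}\asymp n^{1+\eta'}$ dyadic cubes.
Let $\varphi_j$ be the rescalings of $\varphi$ to those cubes that lie in $\{x_1\ge1/2\}$.
Put $\mu_*=c_0(x_1-1/2)$ and $a=c_0r^s$.
For $|\theta_j|\le1/2$ and $\zeta_j\in\{-1,1\}$, define
$$
p=1+\sum_j\theta_j\varphi_j,\qquad
\mu=\mu_*+a\sum_j\frac{\zeta_j\varphi_j}{1+\theta_j\varphi_j}.
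$$
If $c_0$ is small then $\mu\in\cF$.
The density $p$ is at least $1/2$ and has uniform marginals,
so it defines a law in ${\cal P}_\gamma$ for which $Q$ is Lebesgue measure.
Let $Y\in\{-1,1\}$ have conditional mean $\mu$.
Under the priors $\Pi_+$ and $\Pi_-$, draw the $\theta_j$ independently from $|\nu|$
and put $\zeta_j=\pm(d\nu/d|\nu|)(\theta_j)$.
The moments of $(\theta_j,\zeta_j)$ of total degree at most $N$ agree under the two priors.

On cube $j$, the density of $(V,Y)$ is
$$
\tfrac12\bigl\{(1+\theta_j\varphi_j)(1+y\mu_*)+ay\zeta_j\varphi_j\bigr\},
$$
which is affine in $(\theta_j,\zeta_j)$.
So the two mixture densities of the sample coincide
whenever no cube holds more than $N$ observations.
Every cube has probability $1/J$ under every parameter value.
The total variation distance between the mixtures is therefore at most
$J(n/J)^{N+1}=O(n^{1-N\eta'})\to0$.

Let $v_j$ be the center of cube $j$. Since $\delta_{\mu_*}=\mu_*$,
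$$
\frac{\psi_0(\mu)-\psi_0(\mu_*)}{a}=\frac2J\sum_j\mu_*(v_j)\zeta_jH(\theta_j)+O(r+a).
$$
The summands are independent and bounded, and $\E[\zeta_jH(\theta_j)]=\pm h$.
So this quantity converges in probability to $\pm c_0h/4$ under $\Pi_\pm$.
The sign of $\tilde\psi-\psi_0(\mu_*)$ is a test between the two mixtures,
and its error probabilities sum to $1-o(1)$.
Hence the risk of $\tilde\psi$ is at least $ca\asymp n^{-s/d-\eta}$ for large $n$.
\end{proof}

\end{document}
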